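# Sharp limits to consistent estimation of a quantile measure of heteroskedasticity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Song and Taamouti (2021) measure heteroskedasticity at a fixed quantile by a ratio of expected check losses. We ask how fast the conditional mean and scale may vary before their unweighted measure can no longer be estimated uniformly consistently. We observe $T$ independent draws from a location-scale model with $d$ regressors, a positive Lipschitz design density, a scale bounded above and below, and an independent error of unknown law with bounded fourth moment. The mean and the scale have Lipschitz constant $L$, which may grow with $T$, and $N=L^d$.

If the mean is constant, uniformly consistent estimation is possible if and only if $N=o(T^2)$. If it is not, and is bounded only in mean square, the exact condition is $N\le T^{1+o(1)}$. In that case, for $N=T^{1+\delta}$ with $0<\delta\le1$, the limiting minimax error has exact order $\delta^{2+\beta}$, where $\beta\ge0$ is the assumed Sobolev smoothness of the error law. Heteroskedasticity of fixed strength can nevertheless be detected when $\delta<1/3$. The upper bound rests on a new identification result for repeated measurements, which we derive from Mann's theorem on sumsets.

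## 1 Introduction

A test reports whether heteroskedasticity is present, while a measure reports how strong it is. Song and Taamouti (2021) proposed such a measure for the model $Y=m(X)+\sigma(X)\epsilon$. They remove the conditional mean and compare the check loss of the conditional $\tau$-quantile with that of the marginal $\tau$-quantile. They treat a constant and a non-constant mean separately, and state the same asymptotic theory for both.

Their estimator fits a quantile in each window of width $h$, and their theorems allow fewer than $T^{1/2}$ windows. Even for consistency alone, a local fit needs many observations per window. The measure, however, is a single number, and it might remain estimable when the windows far outnumber the observations. We determine how far this can go. Functions with Lipschitz constant $L$ on $[0,1]^d$ vary freely over about $N=L^d$ windows, so we let $N$ grow with $T$ and study the best possible estimator.

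Earlier lower bounds for heteroskedasticity concern variances. Wang et al. (2008) and Shen et al. (2020) quantify the effect of a rough mean on variance estimation, and Kotekal and Kundu (2023) do so for testing. Aronow and Lopatto (2026) and Dobriban et al. (2026) give recent bounds under random design. A variance is a polynomial functional and can be recovered from pairs of nearby observations. A minimal check loss has no such representation, and these results do not settle our question.

Our regime is closer to estimation from sublinear samples; see Paninski (2008), Raskhodnikova et al. (2009), Valiant and Valiant (2011) and Kong and Valiant (2018). From that literature we borrow the idea of matching two models on all small clusters of observations.

Nearby observations act as repeated measurements, so the problem is also related to Kotlarski's (1967) lemma. Its extensions restrict the zeros of characteristic functions (Evdokimov and White, 2012), or impose light tails or moment determinacy (Gassiat et al., 2022; Gaillac and Gautier, 2021). Some restriction is needed. Jaming and Kolountzakis (2003) show that, for every $k$, the $k$-th order correlations of a nonnegative function need not determine it up to translation. Our examples adapt the band-limited constructions of that literature. To our knowledge, the size of this failure of identification has not been determined before, and it is this size that governs our problem.

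We obtain three results, all for independent data under the assumptions summarized in the abstract.

1. The frontier of uniform consistency is $N=o(T^2)$ with a constant mean and $N\le T^{1+o(1)}$ otherwise. An unknown mean therefore nearly squares the required sample size.
2. Beyond the second frontier, at $N=T^{1+\delta}$ with $0<\delta\le1$, the limiting minimax error has exact order $\delta^{2+\beta}$. The lower bound holds even if the scale function and the design are known. For $\delta<1/3$, the distribution of $\sigma(X)$ can be learned although the measure cannot.
3. The differences of $k\ge5$ repeated measurements identify a centered error law whenever its characteristic function is nonzero on a set of upper density greater than $2/(k-2)$. Density $2/k$ is not enough. For all laws of unit variance, the differences determine expected check losses to within the sharp order $k^{-2}$.

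Section 2 sets out the framework. Section 3 defines the estimator and states the minimax results, and Section 4 states the identification result. Section 5 concludes. The assumptions are listed in Appendix A.1 and the proofs are given in Appendix A.2.

## 2 Framework

We observe independent copies $(X_t,Y_t)$, $t=1,\dots,T$, of
$$Y=m(X)+\sigma(X)\epsilon,\qquad X\in[0,1]^d, \tag{1}$$
where $\epsilon$ is independent of $X$ and has mean zero and variance one. Let $F$ be the law of $\epsilon$, $\varphi$ its characteristic function, and $G$ the law of $S=\sigma(X)$.

Fix $\tau\in(0,1)$, let $\rho_\tau(z)=z(\tau-1\{z<0\})$, and put
$$R_F(v)=E\rho_\tau(\epsilon-v),\qquad M_F=\min_vR_F(v),\qquad D(G,F)=\min_\xi E[S\,R_F(\xi/S)].$$
The best check loss for $Y-m(X)$ is $E[S]M_F$ when $X$ is used, and $D(G,F)$ when it is not. The measure of Song and Taamouti with weight $w\equiv1$ is therefore
$$H=H(G,F)=1-\frac{E[S]\,M_F}{D(G,F)}\in[0,1]. \tag{2}$$

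Assumptions C.1–C.3 in Appendix A.1 define the model. They bound the design density, the scale, $E[m(X)^2]$ and $E[\epsilon^4]$, and require $m$ and $\sigma$ to be $L$-Lipschitz. They also involve a smoothness index $\beta\ge0$ for $F$. The value $\beta=0$ imposes no smoothness, and $\beta=1$ requires a density with a square-integrable derivative. Only $L=L_T\ge1$ depends on $T$, and we write $N=N_T=L^d$.

If $k$ observations share a regressor value drawn from the design, their errors form the vector $S(\epsilon_1,\dots,\epsilon_k)$. With $\theta=(G,F)$, its characteristic function is
$$\Psi_\theta(u)=E\prod_{l=1}^k\varphi(Su_l).$$
The set $\Lambda$ of frequencies $u$ that we can use depends on the mean.

### 2.1 Constant mean

Let $\mathcal P^c_T$ be the class of laws satisfying C.1–C.3 with $m$ equal to an unknown constant $\mu$. Its minimax risk is
$$\mathcal R^c_T=\inf_{\hat H}\sup_{P\in\mathcal P^c_T}E_P|\hat H-H|,$$
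where the infimum is over all estimators. Here the sample mean removes $\mu$, and we use $k=2$ and $\Lambda=\mathbb R^2$.

### 2.2 Non-constant mean

Let $\mathcal P_T$ be the class of all laws satisfying C.1–C.3, and let $\mathcal R_T$ be its minimax risk. Now the mean is removed by contrasts within each cluster. We use $k\ge4$ and
$$\Lambda=\Lambda_k=\{u\in\mathbb R^k:u_1+\dots+u_k=0\}.$$

## 3 Estimation and minimax risk

One construction serves both cases. Fix $k$ and $\Lambda$ as above, and suppose that
$$N^{k-1}/T^k\to0. \tag{3}$$
We can then choose $h$, the reciprocal of an integer, with $Lh\to0$ and $T^kh^{d(k-1)}\to\infty$. Partition $[0,1]^d$ into cubes of side $h$. The estimator is obtained in three steps.

**(i)** From the first half of the sample, compute the mean $\hat\mu$ of the $Y_t$. Also compute the histogram density estimator $\hat f$ of the $X_t$ with $\lceil T^{1/(2d)}\rceil^d$ equal cubic bins, truncated to the interval $[1/K,K]$ of Assumption C.1.

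**(ii)** From the second half, compute the average $\hat\Psi(u)$, over all ordered $k$-tuples of distinct indices, of
$$\frac{1\{X_{t_1},\dots,X_{t_k}\text{ lie in one cube}\}}{\{h^d\hat f(X_{t_1})\}^{k-1}}\exp\Big\{\mathrm i\sum_{l=1}^ku_l(Y_{t_l}-\hat\mu)\Big\}. \tag{4}$$

**(iii)** Let $\Theta$ be the set of pairs $(G,F)$ with $G$ supported on $[1/K,K]$ and $F$ satisfying C.2, endowed with the weak topology. Let $\|\cdot\|$ be the $L^2$ norm for the standard Gaussian measure on $\Lambda$. Take for $\hat\theta=(\hat G,\hat F)$ the first member of a fixed dense sequence in $\Theta$ that minimizes $\|\hat\Psi-\Psi_\theta\|$ to within $1/T$. Set $\hat H_k=H(\hat G,\hat F)$.

Neither $m(\cdot)$ nor $\sigma(\cdot)$ is estimated, and most cubes may be empty. The construction is meant to establish attainability, and we make no claim about its computational cost.

### 3.1 Constant mean

**Theorem 1.** *Suppose that the mean in (1) is constant and unknown, and that Assumptions C.1–C.3 hold. Then $\mathcal R^c_T\to0$ if and only if $N/T^2\to0$. Under this condition, $\hat H_2$ is uniformly consistent.*

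Thus consistency is possible with any bandwidth for which $T^2h^d\to\infty$ and $Lh\to0$. For comparison, the expansions of Song and Taamouti assume $Th^{2d}\to\infty$.

### 3.2 Non-constant mean

The next theorem is our main result.

**Theorem 2.** *Suppose that the mean in (1) is an unknown function, and that Assumptions C.1–C.3 hold.*

*(i) $\mathcal R_T\to0$ if and only if $\limsup_T\log N/\log T\le1$.*

*(ii) There are constants $0<c<C<\infty$, depending only on $(\tau,\beta,d,K)$, such that if $\log N/\log T\to1+\delta$ with $0<\delta\le1$, then*
$$c\,\delta^{2+\beta}\le\liminf_T\mathcal R_T\le\limsup_T\mathcal R_T\le C\,\delta^{2+\beta}.$$

*(iii) The lower bound in (ii) still holds if $X$ is known to be uniform, $\sigma$ is known to equal $1/(1+x^{(1)})$, and $F$ is known to be one of two given laws. Here $x^{(1)}$ is the first coordinate of $x$. The two laws depend on $\delta$ but not on $T$. They have positive, infinitely differentiable densities and equal, finite moments of all orders.*

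In part (iii) the conditional quantile function of $Y-m(X)$ is smooth and does not change with $T$. The obstruction comes entirely from the mean, although $H$ does not depend on the mean. The theorem concerns uniform performance, so it does not conflict with consistency at a fixed law.

The theorem extends to stationary, absolutely regular series whose mixing coefficients obey a common geometric bound and whose marginal law is as in C.1–C.3. The lower bounds hold because independent data are included. For the upper bounds, keep every $\lceil\log^2T\rceil$-th observation. The retained sample has size $T^{1-o(1)}$ and is within $o(1)$ of an independent sample in total variation.

The following proposition shows that detection is easier than measurement, and that the tails of the error matter.

**Proposition 1.** *Suppose that the mean in (1) is an unknown function, that Assumptions C.1–C.3 hold, and that $N=o(T^{4/3})$. Take $k=4$.*

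*(i) The Wasserstein distance $W_1(\hat G,G)$ tends to zero in mean, uniformly over $\mathcal P_T$.*

*(ii) For each fixed $\eta>0$, there is a test of constant $\sigma$ against $H\ge\eta$ whose two error probabilities tend to zero uniformly.*

*(iii) For each fixed $b>0$, $\hat H_4$ is uniformly consistent over the laws in $\mathcal P_T$ with $E\exp(|\epsilon|/b)\le2$.*

## 4 Identification from repeated measurements

Call two laws $F$ and $\tilde F$ with mean zero *$k$-equivalent* if the differences $(\epsilon_2-\epsilon_1,\dots,\epsilon_k-\epsilon_1)$ of $k$ independent draws have the same joint law under both. This means that
$$\prod_{l=1}^k\varphi(u_l)=\prod_{l=1}^k\tilde\varphi(u_l)\qquad\text{for all }u\in\Lambda_k. \tag{5}$$
Write $A=\{u:\varphi(u)\ne0\}$, and let $|\cdot|$ denote Lebesgue measure when applied to sets.

**Theorem 3.** *Let $k\ge5$ and $j=\lfloor(k-1)/2\rfloor$.*

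*(i) If $F$ has mean zero and $\limsup_{x\to\infty}|A\cap[0,x]|/x>1/j$, then no other law is $k$-equivalent to $F$.*

*(ii) There is a law with mean zero, variance one and $|A\cap[0,x]|/x\to2/k$ that is $k$-equivalent to infinitely many others.*

*(iii) If $F$ and $\tilde F$ are $k$-equivalent and have variance one, then*
$$\sup_v|R_F(v)-R_{\tilde F}(v)|\le\frac{2}{\pi j(j-1)}.$$

*(iv) Over $k$-equivalent pairs satisfying C.2, the supremum of $\sup_v|R_F(v)-R_{\tilde F}(v)|$ lies between $ck^{-2-\beta}$ and $\sqrt K(j-1)^{-2-\beta}$, where $c>0$ depends only on $(\tau,\beta)$.*

It is easy to see that the characteristic functions in part (iii) agree up to a frequency of order $k$. That fact alone gives only the order $k^{-1}$. We show in addition that they can disagree on only a fraction $O(1/k)$ of the higher frequencies, which supplies the missing factor. When $N=T^{1+\delta}$, the largest clusters have about $1/\delta$ members. This explains the order in Theorem 2.

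## 5 Conclusion

We located the frontier of uniformly consistent estimation for the unweighted Song–Taamouti measure over Lipschitz location-scale models. A constant mean allows $o(T^2)$ windows, while an unknown mean allows only $T^{1+o(1)}$. In the second case we also found the order of the error that remains beyond the frontier.

The lower bound in Theorem 2 uses errors without exponential moments, and Proposition 1(iii) shows that a uniform exponential moment moves the frontier. It also uses means that are bounded in mean square but not uniformly bounded as $T$ grows. We have not determined the exact frontier for uniformly bounded means, for exponential tails, or for testing.

## A Assumptions and proofs of main results

### A.1 Technical assumptions

Fix $d\ge1$, $\tau\in(0,1)$, $\beta\ge0$ and $K\ge K_0$. The constant $K_0\ge3$ depends only on $(\tau,\beta)$, and is large enough for the laws constructed below to satisfy C.2. Distances in $\mathbb R^d$ are taken in the maximum norm.

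**C.1.** The observations are independent and identically distributed. The density $f_X$ of $X$ on $[0,1]^d$ is $K$-Lipschitz and satisfies $1/K\le f_X\le K$.

**C.2.** The error is independent of $X$, with $E\epsilon=0$, $E\epsilon^2=1$ and $E\epsilon^4\le K$. If $\beta>0$, then also $\int|u|^{2\beta}|\varphi(u)|^2du\le K$.

**C.3.** The functions $m$ and $\sigma$ are $L$-Lipschitz, with $1/K\le\sigma\le K$ and $E[m(X)^2]\le K$.

### A.2 Proofs

We begin with four lemmas. The first reduces estimation to identification.

**Lemma 1:** *The set $\Theta$ is compact, $H$ is continuous on it, and $M_F\ge\underline M:=\min(\tau,1-\tau)/(2\sqrt K)$. Let $\ell\ge0$ be continuous on $\Theta^2$, and let $\Theta_0\subset\Theta$ be closed and nonempty. Under (3), in either case of Section 2,*
$$\limsup_T\sup_{P:\,\theta\in\Theta_0}E_P\,\ell(\hat\theta,\theta)\le\max\{\ell(\tilde\theta,\theta):\theta\in\Theta_0,\ \tilde\theta\in\Theta,\ \Psi_{\tilde\theta}=\Psi_\theta\text{ on }\Lambda\}.$$

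**Proof of Lemma 1:** The fourth-moment bound gives tightness and uniform integrability of $\epsilon^2$. The two inequalities in C.2 pass to weak limits by Fatou's lemma. Hence $\Theta$ is compact.

For every $v$ we have $E|\epsilon|\le E|\epsilon-v|+|v|\le2E|\epsilon-v|$. Hölder's inequality gives $E|\epsilon|\ge K^{-1/2}$. Thus $M_F\ge\underline M$, and $D(G,F)\ge E[S]M_F\ge\underline M/K$.

Convergence in $\Theta$ implies $W_1$-convergence of the laws of $\epsilon$ and $S\epsilon$. A minimal check loss is 1-Lipschitz in $W_1$, so $H$ is continuous. The map $\theta\mapsto\Psi_\theta$ is continuous in $\|\cdot\|$ by bounded convergence.

Now condition on the first half of the sample. Given regressors $x_1,\dots,x_k$, the exponential in (4) has mean
$$\exp\Big\{\mathrm i\sum_lu_l(m(x_l)-\hat\mu)\Big\}\prod_l\varphi(\sigma(x_l)u_l).$$
The function $\varphi$ is 1-Lipschitz. Within a cube, replacing each $x_l$ by $x_1$, both here and in $f_X(x_l)$, therefore changes $E\hat\Psi(u)$ by at most $C(1+|u|)Lh$.

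After this replacement, the exponential factor equals one if $u\in\Lambda_k$, and is $1+O(|u||\hat\mu-\mu|)$ if the mean is constant. The remaining weight is $(f_X/\hat f)^{k-1}(x_1)=1+O(|\hat f-f_X|(x_1))$. Hence
$$|E\hat\Psi(u)-\Psi_\theta(u)|\le C(1+|u|)\Big(Lh+\int|\hat f-f_X|+|\hat\mu-\mu|\Big),$$
where the last term is present only in the constant mean case. Each term in parentheses tends to zero in mean, uniformly in $P$.

Two terms (4) with disjoint indices are independent. If they share $p\ge1$ indices, their product vanishes unless $2k-p$ points lie in one cube, so its expected modulus is at most $Ch^{-d(p-1)}$. Such pairs form a fraction $O(T^{-p})$ of all pairs. Therefore
$$\operatorname{Var}\hat\Psi(u)\le C\sum_{p=1}^kT^{-p}h^{-d(p-1)}\le Ck\big(T^{-1}+T^{-k}h^{-d(k-1)}\big)\to0 .$$

It follows that $\|\Psi_{\hat\theta}-\Psi_\theta\|\le2\|\hat\Psi-\Psi_\theta\|+1/T\to0$ in probability, uniformly in $P$. By compactness, the maximum of $\ell$ over $\{\theta\in\Theta_0,\ \|\Psi_{\tilde\theta}-\Psi_\theta\|\le x\}$ decreases, as $x\downarrow0$, to its value at $x=0$. Since $\ell$ is bounded and each $\Psi_\theta$ is continuous, the lemma follows. ∎

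The second lemma is a multiplicative version of Kotlarski's argument.

**Lemma 2:** *Let $\theta,\tilde\theta\in\Theta$ satisfy $\Psi_\theta=\Psi_{\tilde\theta}$ on $\Lambda$. If $k=2$ and $\Lambda=\mathbb R^2$, then $\theta=\tilde\theta$. If $k\ge4$ and $\Lambda=\Lambda_k$, then $G=\tilde G$, and $F$ and $\tilde F$ are $k$-equivalent.*

**Proof of Lemma 2:** Put $(V_1,V_2)=(|\epsilon_1|,|\epsilon_2|)$ in the first case, and $(V_1,V_2)=(|\epsilon_1-\epsilon_2|,|\epsilon_3-\epsilon_4|)$ in the second. The law of $(SV_1,SV_2)$ is the same under $\theta$ and $\tilde\theta$. For $y,z\in(0,2]$,
$$\frac{E[(SV_1)^y(SV_2)^z]}{E[(SV_1)^y]\,E[(SV_2)^z]}=\frac{E S^{y+z}}{ES^y\,ES^z}.$$
So the continuous function $z\mapsto\log(ES^z/E\tilde S^z)$ is additive, and hence linear, on $(0,2]$. It vanishes at $z=2$, because $EV_1^2$ is fixed by $E\epsilon^2=1$. Thus $ES^z=E\tilde S^z$ on $(0,2]$. A finite measure on $(0,\infty)$ is determined by its Mellin transform on any open interval where the transform is finite. Hence $G=\tilde G$.

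For $u\in\Lambda$, let $W=\sum_lu_l\epsilon_l$, and define $\tilde W$ likewise. Then $SW$ and $\tilde S\tilde W$ have the same law. Dividing by $ES^z$ shows that the positive parts of $W$ and $\tilde W$ have equal moments of every order $z\in(0,2)$, and so do the negative parts. Hence $W$ and $\tilde W$ have the same law, and $\prod_l\varphi(u_l)=\prod_l\tilde\varphi(u_l)$ on $\Lambda$. This proves both claims. ∎

The third lemma is the main step. The phase ratio used in its proof is a standard tool for higher-order correlations; see Jaming and Kolountzakis (2003) and Keleti and Kolountzakis (2006).

We combine it with the theorem of Mann (1942). For a set $\mathcal B$ of nonnegative integers containing $0$, let $s(\mathcal B)=\inf_{i\ge1}\#(\mathcal B\cap[1,i])/i$. Mann's theorem states that
$$s(\mathcal B+\mathcal B')\ge\min\{1,s(\mathcal B)+s(\mathcal B')\}$$
for any two such sets. Adjoining all integers greater than $n$ to $\mathcal B$ and applying the theorem $j-1$ times gives the form we need:

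> **(M)** If $0\in\mathcal B$ and $\#(\mathcal B\cap[1,i])\ge i/j$ for $i=1,\dots,n$, then each of $0,1,\dots,n$ is a sum of $j$ elements of $\mathcal B$.

**Lemma 3:** *Let $k\ge3$ and $j=\lfloor(k-1)/2\rfloor$, and let $F$ and $\tilde F$ be $k$-equivalent. Then $|\varphi|=|\tilde\varphi|$ everywhere, and $\varphi=\tilde\varphi$ near zero. If $\varphi(r)\ne\tilde\varphi(r)$ for some $r>0$, then every bounded interval $I$ satisfies*
$$|A\cap I|\le\frac{|I|+r}{j}. \tag{6}$$

**Proof of Lemma 3:** *Step 1: the phase ratio.* Taking $(u,-u,0,\dots,0)$ in (5) gives $|\varphi|=|\tilde\varphi|$. On the open symmetric set $A$, define $\chi=\tilde\varphi/\varphi$. It has modulus one, and $\chi(-u)=1/\chi(u)$. By (5), for elements of $A$,
$$a_1+\dots+a_p=b_1+\dots+b_{p'},\quad p+p'\le k\quad\Longrightarrow\quad\prod_l\chi(a_l)=\prod_l\chi(b_l). \tag{7}$$
Choose $u_0>0$ with $[-u_0,u_0]\subset A$. Both laws have mean zero, so $\chi(u)=1+o(|u|)$ as $u\to0$. For $|u|\le u_0$, repeated use of (7) with three terms gives $\chi(u)=\chi(2^{-n}u)^{2^n}\to1$. Thus $\chi=1$ on $[-u_0,u_0]$.

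*Step 2: each point of $A$ starts a sparse block.* Suppose that $\varphi(r)\ne\tilde\varphi(r)$. Then $r\in A$ and $\chi(r)\ne1$. Let $n$ be an integer with $\Delta:=r/n\le u_0$. We claim that, for every $a\in A$, some $i\in\{1,\dots,n\}$ satisfies
$$\#\{1\le l\le i:a+l\Delta\in A\}<i/j. \tag{8}$$

Otherwise (M) applies to $\mathcal B=\{l\ge0:a+l\Delta\in A\}$. Each point $x_i=ja+i\Delta$, $0\le i\le n$, is then a sum of $j$ elements of $A$. Fix one such representation for each $i$, and let $\pi_i$ be the product of $\chi$ over its terms.

The identities $x_{i+1}=x_i+\Delta$ and $x_n=x_0+r$ each involve $2j+1\le k$ elements of $A$. By (7),
$$\pi_{i+1}=\pi_i\chi(\Delta)=\pi_i,\qquad \pi_n=\pi_0\chi(r).$$
Hence $\chi(r)=1$, a contradiction.

*Step 3: counting.* Let $A'\subset A\cap I$ be a union of $p$ compact intervals. The claim (8) remains true with $A'$ in place of $A$.

Let $a$ be the leftmost point of $A'\cap\Delta\mathbb Z$, and let $i$ be the smallest index for which (8) holds for $A'$. By minimality, $a+i\Delta\notin A'$. The block $\{a,a+\Delta,\dots,a+i\Delta\}$ contains at most $1+i/j$ points of $A'$. Repeat from the next point of $A'\cap\Delta\mathbb Z$ to the right of the block, until none is left.

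Each block ends outside $A'$, so the blocks start in different intervals of $A'$, and there are at most $p$ of them. They are disjoint and lie in an interval of length $|I|+r$. Therefore
$$\Delta\cdot\#(A'\cap\Delta\mathbb Z)\le p\Delta+(|I|+r)/j .$$
Letting $n\to\infty$ gives $|A'|\le(|I|+r)/j$. Since $A$ is open, such sets $A'$ exhaust $A\cap I$ in measure, and (6) follows. ∎

The lower bounds use a baseline density $f_0$. Let $g$ be even, infinitely differentiable, positive on $(-1,1)$ and zero elsewhere, with $\int g^2=1$. Then $g*g$ is the characteristic function of an even Schwartz density with isolated zeros. The convolution square $f_*$ of that density is strictly positive, and its characteristic function is nonzero exactly on $(-2,2)$.

If $\tau=1/2$, replace $f_*$ by $\frac23f_*(\cdot+z_0)+\frac13f_*(\cdot-2z_0)$, with $z_0$ so large that the negative half-line has mass above $1/2$. This keeps the mean at zero and multiplies the characteristic function by a factor with no zeros.

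Rescaling to unit variance gives a strictly positive Schwartz density $f_0$ with mean zero. Its distribution function and characteristic function satisfy
$$F_0(0)\ne\tau,\qquad\{\varphi_0\ne0\}=(-B,B)\quad\text{for some }B>0 .$$
Let $q\ne0$ be its $\tau$-quantile.

For $\omega\ge\max(1,2B)$, set $a=\omega^{-\beta}/2$ and
$$f_\pm(z)=f_0(z)\{1\pm a\cos\omega(z-q)\}.$$
The Fourier transforms of these functions are
$$\varphi_\pm(u)=\varphi_0(u)\pm\frac a2\big\{e^{-\mathrm i\omega q}\varphi_0(u+\omega)+e^{\mathrm i\omega q}\varphi_0(u-\omega)\big\}. \tag{9}$$
They vanish outside the three disjoint bands $n\omega+(-B,B)$, $n\in\{-1,0,1\}$. On band $n$ we have $\varphi_-=(-1)^n\varphi_+$.

Since $\varphi_\pm=\varphi_0$ near zero, $f_\pm$ are the densities of laws $F_\pm$ with the same moments as $F_0$. Moreover,
$$\int|u|^{2\beta}|\varphi_\pm(u)|^2du\le2B^{1+2\beta}+Ba^2(2\omega)^{2\beta},$$
which is bounded uniformly in $\omega$. So $F_\pm$ satisfy C.2.

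**Lemma 4:** *Let $G_0$ be the law of $S$ when $1/S$ is uniform on $[1,2]$. There are $c>0$ and $\omega_0\ge\max(1,2B)$, depending only on $\tau$, such that for $\omega\ge\omega_0$,*
$$M_{F_-}-M_{F_+}\ge c\,\omega^{-2-\beta},\qquad H(G_0,F_+)-H(G_0,F_-)\ge c\,\omega^{-2-\beta}.$$

**Proof of Lemma 4:** For $n=0,\dots,3$, define the Schwartz functions
$$w_n(v)=\operatorname{Re}\frac1{2\pi}\int_{-B}^B\varphi_0(u)\frac{e^{\mathrm i\omega(v-q)-\mathrm iuv}}{\{\mathrm i(\omega-u)\}^n}\,du .$$
Then $w_0(v)=f_0(v)\cos\omega(v-q)$ and $w_n'=w_{n-1}$. Uniformly in $v$,
$$w_n(v)=\operatorname{Re}\{(\mathrm i\omega)^{-n}e^{\mathrm i\omega(v-q)}\}f_0(v)+O(\omega^{-n-1}). \tag{10}$$
For a centered law, $R_F(v)=-\tau v+\int_{-\infty}^vF(z)dz$. Hence $F_\pm=F_0\pm aw_1$ and $R_{F_\pm}=R_{F_0}\pm aw_2$.

By (10), $R_{F_\pm}'(q)=F_\pm(q)-\tau=O(a\omega^{-2})$. Since $f_\pm\ge f_0/2$, the $\tau$-quantiles of $F_\pm$ are within $O(a\omega^{-2})$ of $q$. It follows that
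$$M_{F_\pm}=R_{F_\pm}(q)+O(a^2\omega^{-4})=M_{F_0}\mp af_0(q)\omega^{-2}+O(a\omega^{-3}). \tag{11}$$
This gives the first inequality.

Next, $D(G_0,F)$ is the minimum over $\xi$ of $\int_1^2y^{-1}R_F(\xi y)dy$. For $F\in\{F_0,F_+,F_-\}$, the minimizer solves $\int_1^2F(\xi y)dy=\tau$. We have $F_0(0)\ne\tau$, and $F_\pm=F_0+O(\omega^{-1})$ uniformly. So, for large $\omega$, all three minimizers lie in $\{|\xi|\ge c_1\}$ for a fixed $c_1>0$. On that set, integration by parts and (10) give
$$\int_1^2\frac{w_2(\xi y)}{y}dy=\Big[\frac{w_3(\xi y)}{\xi y}\Big]_{y=1}^{y=2}+\int_1^2\frac{w_3(\xi y)}{\xi y^2}dy=O(\omega^{-3}).$$
Thus $D(G_0,F_\pm)=D(G_0,F_0)+O(a\omega^{-3})$. Combining this with (2) and (11),
$$H(G_0,F_+)-H(G_0,F_-)=\frac{2E[S]f_0(q)}{D(G_0,F_0)}\,a\omega^{-2}+O(a\omega^{-3}),$$
which gives the second inequality. ∎

Both lower bounds end with Le Cam's inequality. For any laws $\bar P_0,\bar P_1$ of the sample, numbers $H_0,H_1$ and estimator $\hat H$,
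$$\bar E_0|\hat H-H_0|+\bar E_1|\hat H-H_1|\ge|H_1-H_0|\,\{1-\mathrm{TV}(\bar P_0,\bar P_1)\}. \tag{12}$$
We may assume throughout that $\hat H\in[0,1]$.

**Proof of Theorem 1:** If $N/T^2\to0$, then (3) holds with $k=2$. Lemmas 1 and 2, with $\ell(\tilde\theta,\theta)=|H(\tilde\theta)-H(\theta)|$, show that $\hat H_2$ is uniformly consistent.

Conversely, suppose that $N\ge c_0T^2$ along a subsequence, with $c_0>0$. We hide a random scale in the error law, as in lower bounds for testing (see Kotekal and Kundu, 2023). Take $X$ uniform and $m=0$.

Let $\zeta$ be a Lipschitz function that equals one on $[-1/2,1/2]^d$ and vanishes outside $(-1,1)^d$. For independent $U_\nu$, uniform on $[0,2\pi]$, set
$$\sigma(x)=2+\cos\Big\{\sum_{\nu\in\{0,\dots,J\}^d}U_\nu\,\zeta(Jx-\nu)\Big\}.$$
This function is $C_dJ$-Lipschitz, and we take $J=\lfloor L/C_d\rfloor$. At each $x$, some $U_\nu$ has coefficient one. So $\sigma(x)$ has the law $G_*$ of $S_*=2+\cos U$, with $U$ uniform on $[0,2\pi]$. Values of $\sigma$ at points with mutual distances at least $2/J$ are independent.

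Let $\bar P_1$ be the law of the sample with this random scale and error law $F_0$. Let $\bar P_0$ be its law with constant scale $\sigma_*=(ES_*^2)^{1/2}$ and error distributed as $S_*\epsilon/\sigma_*$, where $\epsilon\sim F_0$ is independent of $S_*$. The latter error satisfies C.2, since it has a finite fourth moment and its characteristic function vanishes outside $[-3B,3B]$. Under $\bar P_0$, $H=0$.

If all regressors are at mutual distance at least $2/J$, the responses have the same conditional law under $\bar P_0$ and $\bar P_1$. For large $T$ in the subsequence, this event has probability at least
$$\prod_{t<T}\{1-t(4/J)^d\}\ge\exp\{-T^2(4/J)^d\}\ge p_0$$
for a constant $p_0>0$. Hence $\mathrm{TV}(\bar P_0,\bar P_1)\le1-p_0$.

For bounded continuous $\lambda$, the integral $\int\lambda(\sigma(x))dx$ has mean $E\lambda(S_*)$ and variance $O(J^{-d})$. So the random law $G$ converges weakly to $G_*$ in probability. By Lemma 1, $H(G,F_0)\to H_*:=H(G_*,F_0)$ in mean.

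Equality $H_*=0$ would require $\xi/S_*=q$ almost surely for some $\xi$. This is impossible, because $q\ne0$ and $S_*$ is not constant. By (12), $\mathcal R_T^c\ge p_0H_*/2-o(1)$ along the subsequence. ∎

We prove Theorem 3 next, because Theorem 2 depends on it.

**Proof of Theorem 3:** (i) Suppose that $\tilde F\ne F$ is $k$-equivalent to $F$. Then (6) holds for some $r$. Taking $I=[0,x]$ and letting $x\to\infty$ contradicts the density assumption.

(ii) Let $\omega=kB$. For $0\le\vartheta<2\pi/\omega$, put mass $(2\pi/\omega)f_0(z)$ at each point $z\in\vartheta+(2\pi/\omega)\mathbb Z$. By Poisson summation, this measure has Fourier transform
$$\sum_{n\in\mathbb Z}e^{\mathrm in\omega\vartheta}\varphi_0(u-n\omega).$$
The transform equals $\varphi_0$ near zero, so the measure is a probability law with mean zero and variance one. It is nonzero exactly on $\omega\mathbb Z+(-B,B)$, a set of density $2/k$.

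If $u\in\Lambda_k$ and $|u_l-n_l\omega|<B$ for all $l$, then $\omega|\sum_ln_l|<kB=\omega$. So $\sum_ln_l=0$, and the product in (5) does not depend on $\vartheta$. Different values of $\vartheta$ give disjoint supports.

(iii) Let $\mathcal U=\{u>0:\varphi(u)\ne\tilde\varphi(u)\}\subset A$. We may assume that $\mathcal U$ is nonempty, and we put $r_*=\inf\mathcal U$. Letting $r\downarrow r_*$ within $\mathcal U$ shows that (6) holds with $r=r_*$.

Since $\operatorname{Re}\varphi(u)\ge1-u^2/2$, we have $[-1,1]\subset A$. Taking $I=[-1,1]$ in (6) gives $r_*\ge2(j-1)$. Taking $I=[r_*,x]$ gives $|\mathcal U\cap(0,x]|\le x/j$. Therefore, for $\alpha>1$,
$$\int_{\mathcal U}u^{-\alpha}du=\alpha\int_{r_*}^\infty|\mathcal U\cap(0,x]|\,x^{-\alpha-1}dx\le\frac{\alpha\,\{2(j-1)\}^{1-\alpha}}{(\alpha-1)\,j}. \tag{13}$$
Now use $\rho_\tau(z)=(\tau-\frac12)z+\frac12|z|$ and $|z|=\frac2\pi\int_0^\infty(1-\cos uz)u^{-2}du$. The means are equal and $|\varphi|=|\tilde\varphi|$, so
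$$\sup_v|R_F(v)-R_{\tilde F}(v)|\le\frac1\pi\int_{\mathcal U}\frac{|\varphi-\tilde\varphi|}{u^2}du\le\frac2\pi\int_{\mathcal U}\frac{|\varphi|}{u^2}du. \tag{14}$$
The claim follows from $|\varphi|\le1$ and (13) with $\alpha=2$.

(iv) For $\beta=0$, the upper bound follows from (iii). For $\beta>0$, the Cauchy–Schwarz inequality bounds (14) by $\sqrt K(\int_{\mathcal U}u^{-4-2\beta}du)^{1/2}$. By (13), this is at most $\sqrt K(j-1)^{-2-\beta}$.

For the lower bound, take $F_\pm$ with $\omega=\max(\omega_0,kB)$. As in (ii), a nonzero product in (5) forces $\sum_ln_l=0$. Then $\prod_l(-1)^{n_l}=1$, so $F_+$ and $F_-$ are $k$-equivalent. The first inequality of Lemma 4 completes the proof. ∎

**Proof of Theorem 2:** *Upper bounds.* Let $k\ge8$, and suppose that $\Psi_\theta=\Psi_{\tilde\theta}$ on $\Lambda_k$. By Lemma 2, $G=\tilde G$ and the error laws are $k$-equivalent. Since $j-1\ge k/4$, Theorem 3(iv) gives
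$$\sup_v|R_F(v)-R_{\tilde F}(v)|\le\eta_k:=\sqrt K(4/k)^{2+\beta}.$$
Both $M_F$ and $D(G,F)/E[S]$ therefore change by at most $\eta_k$ when $F$ is replaced by $\tilde F$. As $D(G,F)/E[S]\ge M_F\ge\underline M$, we get $|H(\theta)-H(\tilde\theta)|\le2\eta_k/\underline M$. By Lemma 1, whenever (3) holds,
$$\limsup_T\mathcal R_T\le2\sqrt K(4/k)^{2+\beta}/\underline M. \tag{15}$$

If $\limsup\log N/\log T\le1$, then (3) holds for every $k$, and so $\mathcal R_T\to0$. In case (ii) with $\delta\le1/8$, take $k=\lceil1/\delta\rceil$. Then $(k-1)\delta<1$, so (3) holds and (15) gives the upper bound. For $\delta>1/8$, use $\mathcal R_T\le1$.

*Lower bounds.* Let $\log N/\log T\to1+\delta$ with $0<\delta\le1$. Put $k=\lfloor1/\delta\rfloor+1\le2/\delta$, and fix $\delta'\in(1/k,\delta)$. Set
$$J=\lceil T^{(1+\delta')/d}\rceil,\qquad\omega=\max(\omega_0,2^{d+2}kB).$$
Take $X$ uniform and $\sigma(x)=1/(1+x^{(1)})$, so that $G=G_0$.

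*Step 1: a prior for the mean.* Let $\psi\ge0$ be infinitely differentiable and supported in $(-1,1)^d$, with $\sum_{\nu\in\mathbb Z^d}\psi(\cdot-\nu)=1$. Define
$$m(x)=\sum_{\nu\in\{0,\dots,J\}^d}Z_\nu\psi_\nu(x),\qquad\psi_\nu(x)=\psi(Jx-\nu),$$
where the $Z_\nu$ are independent with density $f_0$. At most $2^d$ of the $\psi_\nu$ are nonzero at any point.

The Lipschitz constant of $m$ is at most $C_dJ\max_\nu|Z_\nu|$. The ratio $L/J$ exceeds a positive power of $T$, the number of coefficients is polynomial in $T$, and $f_0$ has all moments. By a union bound, $m$ is $L$-Lipschitz with probability tending to one. By Jensen's inequality, $\int m^2\le J^{-d}\sum_\nu Z_\nu^2$, and the right side tends to one in probability. So C.3 holds with prior probability $1-o(1)$.

Let $\bar P_\pm$ be the laws of the sample under this prior and the error laws $F_\pm$.

*Step 2: clusters are small.* Link two regressors if some $\psi_\nu$ is nonzero at both. Linked points are within $2/J$ of each other. Given the design, the responses in different connected components are independent under $\bar P_\pm$.

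A component with more than $k$ points contains $k+1$ points that all lie within $2k/J$ of one of them. The probability that such a component exists is at most $T^{k+1}(4k/J)^{dk}$. This tends to zero because $k\delta'>1$.

*Step 3: small clusters carry no information.* Consider a component $x_1,\dots,x_p$ with $p\le k$, and write $\gamma_l=1/\sigma(x_l)\in[1,2]$. Its responses have joint characteristic function
$$\prod_\nu\varphi_0\Big(\sum_lu_l\psi_\nu(x_l)\Big)\cdot\prod_l\varphi_\pm(u_l/\gamma_l). \tag{16}$$
Since $|\varphi_+|=|\varphi_-|$, this vanishes for both signs or for neither. Suppose that it is nonzero.

Each argument of $\varphi_0$ is then less than $B$ in absolute value. At most $2^dk$ of these arguments are nonzero, and they sum to $\sum_lu_l$. Hence $|\sum_lu_l|\le2^dkB$.

By (9), we also have $u_l=\gamma_l(n_l\omega+y_l)$, with $n_l\in\{-1,0,1\}$ and $|y_l|<B$. Since $|\gamma_l-\gamma_1|\le2k/J$,
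$$\omega\Big|\sum_ln_l\Big|\le\gamma_1\omega\Big|\sum_ln_l\Big|\le2^dkB+2kB+\frac{2k^2\omega}{J}\le\frac\omega2+\frac{2k^2\omega}J .$$
For $J>4k^2$, the right side is less than $\omega$, so $\sum_ln_l=0$. Therefore $\prod_l(-1)^{n_l}=1$, and (16) is the same for both signs.

*Step 4: conclusion.* Steps 2 and 3 give $\mathrm{TV}(\bar P_+,\bar P_-)\to0$. The values $H(G_0,F_\pm)$ do not depend on $m$. By (12), Step 1 and Lemma 4,
$$\liminf_T\mathcal R_T\ge\tfrac12\{H(G_0,F_+)-H(G_0,F_-)\}\ge\tfrac c2\,\omega^{-2-\beta}\ge c'\delta^{2+\beta}.$$
This proves the lower bound in (ii), within the submodel described in (iii).

Finally, if $\limsup\log N/\log T>1$, then $N\ge T^{1+\delta}$ along a subsequence, for some $\delta\in(0,1]$. The minimax risk is nondecreasing in $L$, so it does not tend to zero. This completes (i). ∎

**Proof of Proposition 1:** Condition (3) holds with $k=4$. Part (i) follows from Lemmas 1 and 2 with $\ell(\tilde\theta,\theta)=W_1(\tilde G,G)$.

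For (ii), the set $\{\theta\in\Theta:H(\theta)\ge\eta\}$ is compact, and $H=0$ whenever $G$ is degenerate. So the variance of $G$ is at least some $v_\eta>0$ on this set. By (i), the test that rejects when the variance of $\hat G$ exceeds $v_\eta/2$ has the stated property.

For (iii), the bound $E\exp(|\epsilon|/b)\le2$ defines a closed set $\Theta_0$. Let $\theta\in\Theta_0$ and $\Psi_{\tilde\theta}=\Psi_\theta$ on $\Lambda_4$. Lemmas 2 and 3 give $\tilde G=G$ and $\tilde\varphi=\varphi$ near zero. Thus $\tilde F$ has the same moments as $F$. A law with an exponential moment is determined by its moments, so $\tilde\theta=\theta$. Lemma 1 now gives the claim. ∎
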